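# On the Atomic and Continuous Parts of Analytic Centers of Exact Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a polynomial optimization problem has infinitely many minimizers, its optimal pseudo-moments of maximal rank are never flat, and recovery methods have to postulate a measure behind them. We identify this measure asymptotically for the analytic center of the optimal face. We assume a ball constraint and exactness at some order. The set $S$ of minimizers may be singular and of mixed dimension.

If the kernels of the moment matrices eventually contain the equations of $S$, as they always do for Schmüdgen-type relaxations, the centers converge to an explicit mixture of the equilibrium measures of the top-dimensional components. Without this hypothesis the conclusion can fail.

Atoms and other lower-dimensional parts vanish in the limit. We prove that at order $n$ a part of dimension $s$ has mass at least of order $n^s/\nu_n$, where $\nu_n$ is the total rank, with a density given by the volume of a convex body of frequencies. The bound is attained when the barrier is maximized over genuine measures, at points satisfying a homogeneity condition that is generic for planar sets and for curves. At those points the same density counts Fekete points. For the analytic center itself we prove, in general, only the lower bound on the lower-dimensional parts.

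## 1. Introduction

**Motivation.** Karapetyan, Ma, Wodecki and Mareček [14] recover atoms and intervals from the moments of a fixed measure on the line whose density is bounded below. Their main application is minimizer extraction in the moment-SOS hierarchy [21] when flat extension [9] fails. There they assume that the computed pseudo-moments come from such a measure. Their sequel on lower-dimensional supports [15] treats its optimization experiments as exploratory, because the corresponding assumption is unverified.

What is missing is a description of the measure that the relaxation selects. The canonical selection is the analytic center of the optimal face. It is the limit of the central path under strict feasibility and strict complementarity, though not always otherwise [10]. For a nonconstant objective the minimizers have empty interior, so lower-dimensional and mixed-dimensional sets are the relevant ones.

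**Overview of prior work.** Lasserre [22] studied analytic centers for sets with nonempty interior and asked whether their limit is the equilibrium measure. They coincide with it for suitable descriptions of the ball, box and simplex; see [12]. Their link with partitions of unity is used in [11], and kernels of optimal moment matrices are studied in [1].

For genuine measures, Fekete points and optimal designs converge to the equilibrium measure [4, 6]. These theorems do not apply to pseudo-moments. They also give no asymptotics on lower-dimensional parts, which are pluripolar.

Several of our tools have earlier sources. The description of equilibrium densities by convex bodies goes back to Bedford and Taylor [3] and Baran [2]. Counting local frequencies is Landau's method [20]. It was adapted to smooth real varieties in [5], and Huang [13] develops a local Paley–Wiener description of polynomial spaces, in particular on convex bodies. Tangential Bernstein inequalities on varieties appear in [8], and certificates at nondegenerate zeros in [23].

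**Contributions.** Throughout, the hierarchy is exact and contains a ball constraint.

1. *The limit.* Under the kernel hypothesis (Assumption 3.2), we find the limit of the analytic centers for a set of minimizers of any dimension (Theorem 4.1).
2. *The mass of every part.* Without that hypothesis, we give an explicit lower bound for the mass of every atom, curve, surface and so on (Theorem 4.2(a)).
3. *Exact laws on pluripolar parts.* At the good points of Definition 3.5, the bound is the exact asymptotics for centers taken over measures, including D-optimal designs. A matching law holds for Fekete points (Theorem 4.2(b), (c)).
4. *Examples.* In the one-interval test problem of [14], the center gives the atom weight asymptotic to $1/(2n)$. We also show that Assumption 3.2 cannot be dropped.

## 2. Preliminaries

Consider
$$f^*=\min\{f(x):\ x\in\mathbb R^d,\ g_1(x)\ge0,\dots,g_l(x)\ge0\},$$
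and let $S$ be the set of minimizers. Put $g_0=1$ and $r_j=\lceil \deg g_j/2\rceil$. Let $\mathcal Q_N$ consist of the sums $\sum_j g_j\tau_j$ in which each $\tau_j$ is a sum of squares and $\deg g_j\tau_j\le 2N$. The relaxation of order $N$ minimizes $L(f)$ over the linear functionals on $\mathbb R[x]_{2N}$ that are nonnegative on $\mathcal Q_N$ and satisfy $L(1)=1$.

We write $\|\cdot\|_K$ for the supremum norm and $\mathcal H^s$ for Hausdorff measure. The notation $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$. Siciak's extremal function, without regularization, is
$$V_K(z)=\sup\{D^{-1}\log|q(z)|:\ D\ge1,\ q\in\mathbb C[x]_D,\ \|q\|_K\le1\}.$$

**Theorem 2.1 ([24, 26]).** *Let $K=\{h_1\ge0,\dots,h_k\ge0\}$ with $h_0=1$ and $h_1=1-|x|^2$. Every symmetric matrix polynomial that is positive definite on $K$ equals $\sum_i h_iB_i^TB_i$ for some matrix polynomials $B_i$. A functional on $\mathbb R[x]$ that is nonnegative on all scalar sums of this form is given by a measure on $K$.*

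**Theorem 2.2 ([25]).** *If $K$ is a compact non-pluripolar subset of an irreducible algebraic variety $X\subset\mathbb C^d$, then $V_K$ is locally bounded on $X$.*

For such $K$ and $X$, let $\tilde X$ be a resolution of the projective closure of $X$, and let $\tilde K$ be the preimage of $K$. Let $E_n$ be the space of sections of the pullback of $\mathcal O(n)$, regarded as functions over the affine part. Then $\dim E_n\sim \deg X\cdot n^{\dim X}/(\dim X)!$.

*Fekete points* of a finite-dimensional space of functions on a compact set maximize the modulus of its Vandermonde determinant. Their Lagrange functions are therefore bounded by $1$ on that set.

**Theorem 2.3 ([4, Theorem A]).** *Fekete points of $E_n$ in $\tilde K$ equidistribute to the normalized Monge–Ampère measure of the regularized extremal function. This probability measure charges no proper subvariety.*

Its image in $X$ is the *equilibrium measure* of $K$ in $X$. If $X$ is a point, we take the Dirac mass.

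## 3. Problem definition

**Assumption 3.1.** The problem is feasible, $g_1=1-|x|^2$, and the relaxation of some order $N_0$ has value $f^*$.

This is assumed throughout. Exactness is automatic for a constant objective, and other radii are reached by scaling.

Let $\mathcal L_N$, for $N\ge N_0$, be the compact convex set of optimal functionals. Let $\mathcal L_\infty$ be the set of probability measures on $S$. Each of these sets contains $\delta_x$ for every $x\in S$. Put
$$\mathcal M=\bigcup\nolimits_N\mathcal Q_N+(f-f^*)\mathbb R[x].$$
Theorem 2.1 applies to the generators of $\mathcal M$, with $K=S$.

**Assumption 3.2.** For some finite $N$, every $L\in\mathcal L_N$ satisfies $L(h^2)=0$ for all $h$ in a fixed finite generating set of the vanishing ideal $I(S)$.

Let $T_\alpha$ denote the tensor Chebyshev polynomials.

**Lemma 3.3.** *Let $L\in\mathcal L_N$.*

*(a) For $h\in\mathcal M$ we have $L(hq^2)\ge0$ whenever $\deg q\le N-c$. Here $c$ depends only on $N_0$ and the degrees in a representation of $h$.*

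*(b) We have $|L(T_\alpha)|\le1$ for $|\alpha|\le N$.*

*(c) Assumption 3.2 holds if all products $g_ig_j$ lie in $\mathcal M$. Under Assumption 3.2, $L$ vanishes on $I(S)\cap\mathbb R[x]_{2N}$ once $N$ is large.*

*Proof.* See Section A.1. ∎

Thus Assumption 3.2 holds for Schmüdgen-type relaxations. It also holds when all constraints other than the ball are equations.

**Definition 3.4 (Centers).** Fix $J\subset\{0,\dots,l\}$ with $0\in J$, and let $n\le N\le\infty$. Let $\mathbf B(L)$ be the block diagonal matrix of the forms $q\mapsto L(g_jq^2)$ on $\mathbb R[x]_{n-r_j}$, $j\in J$. Let $H=\bigoplus_j H_j$ be the orthogonal complement of the common kernel of the $\mathbf B(L)$, $L\in\mathcal L_N$, and put $\nu_n=\dim H=O(n^d)$. A *center* $L_n$ is a maximizer of $\det \mathbf B(L)|_H$ over $\mathcal L_N$.

Taking $N=n$ and all blocks gives the analytic center. Taking $N=\infty$ and $J=\{0\}$ gives a D-optimal design on $S$. By strict concavity of $\log\det$, a center is unique in degrees up to $2n$.

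Let $(P_{ji})_i$ be a basis of $H_j$ that is orthonormal for $L_n(g_j\,\cdot)$, and put $K_j=\sum_i|P_{ji}|^2$. Differentiating $\log\det$ from $L_n$ towards $\delta_x$ gives the Kiefer–Wolfowitz inequality [16]
$$\sum_{j\in J}g_j(x)K_j(x)\le\nu_n\qquad(x\in S).\tag{3.1}$$
For $N=\infty$ both sides have the same $L_n$-integral, so equality holds $L_n$-almost everywhere.

To speak of local mass we need smooth test functions. If $\varphi=\sum c_\alpha T_\alpha$ on $[-1,1]^d$, put
$$\Lambda_n(\varphi)=\sum_{|\alpha|\le n}c_\alpha L_n(T_\alpha).$$
When $L_n$ is a measure and $\varphi$ is smooth, this equals $\int\varphi\,dL_n+O(n^{-\infty})$.

**Definition 3.5.** A point $y\in S$ is

- *regular of dimension $s$* if, near $y$, the set $S$ is the zero set of real polynomials $u_1,\dots,u_{d-s}$ with independent differentials;
- *homogeneous* if, in addition, $T_yS$ is spanned by real polynomial vector fields whose flows preserve $S$;
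- *good* if, in addition, each $g_j$ with $j\in J$ is positive at $y$ or vanishes on $S$ near $y$.

We write $S_s$ and $G_s$ for the sets of regular and good points of dimension $s$. Both are open in $S$. Isolated points are good.

Stratify $S$ into finitely many connected Nash manifolds satisfying the frontier condition [7]. Call the complex Zariski closure of a stratum its *carrier*.

**Proposition 3.6.** *Consider a stratum that is open in $S$, with carrier $X$. Suppose that the carriers containing $X$ are nested and that none is singular along all of $X$. Then the points of the stratum are good, outside a subset of smaller dimension.*

*Proof.* See Section A.2. ∎

The hypothesis always holds if $\dim X=\dim S$ or $\dim X\ge d-1$. So good points are generic in every part of $S$ when $d\le2$ or $\dim S\le1$.

**Problem 3.7.** Find the limit of $L_n$, and the mass that $\Lambda_n$ places on each $S_s$.

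## 4. Our results

### 4.1. The limit

Let $\sigma=\dim S$, and let $X_1,\dots,X_r$ be the $\sigma$-dimensional irreducible components of the complex Zariski closure $Z$ of $S$. Let $\mu_i$ be the equilibrium measure of $S\cap X_i$ in $X_i$. Let $m_i\ge1$ be the number of $j\in J$ for which $g_j$ does not vanish identically on $X_i$.

**Theorem 4.1 (Limit of the centers).** *Let Assumption 3.1 hold and let $N=N(n)\ge n$. Unless $N\equiv\infty$, let Assumption 3.2 hold too. Put $\Gamma=\sum_i m_i\deg X_i$. Then $\nu_n\sim\Gamma n^\sigma/\sigma!$, and for every polynomial $p$,*
$$\lim_{n\to\infty}L_n(p)=\sum_{i=1}^r\frac{m_i\deg X_i}{\Gamma}\int p\,d\mu_i .$$

### 4.2. The mass of each part

For $y\in S_s$, define the *frequency body* in $T_y^*S$ by
$$\Omega(y)=\overline{\big\{D^{-1}\,\mathrm d(\arg q)_y|_{T_yS}:\ D\ge1,\ q\in\mathbb C[x]_D,\ q(y)=\|q\|_S=1\big\}}.$$
It records how fast a polynomial can oscillate at a point where its modulus is largest. Put
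$$\rho(y)=(2\pi)^{-s}\operatorname{vol}\Omega(y),\qquad m(y)=\#\{j\in J:g_j(y)>0\},$$
with $\rho=1$ at isolated points. By Lemma 5.1, $\rho$ is bounded below by a positive constant depending only on $s$.

**Theorem 4.2 (Mass in dimension $s$).** *Let Assumption 3.1 hold and let $0\le s\le\sigma$.*

*(a) For every choice of $N(n)\ge n$ and every real $\chi\in C^\infty(\mathbb R^d)$,*
$$\liminf_{n\to\infty}\frac{\nu_n}{n^s}\Lambda_n(\chi^2)\ \ge\ \int_{S_s}\chi^2\,m\rho\,d\mathcal H^s .$$

*(b) For $N=\infty$, the measures $\nu_nn^{-s}L_n$ converge vaguely on $G_s$ to $m\rho\,\mathcal H^s$.*

*(c) If $\mathcal F_n$ is a set of Fekete points of $\mathbb R[x]_n|_S$, then $n^{-s}\sum_{x\in\mathcal F_n}\delta_x$ converges vaguely on $G_s$ to $\rho\,\mathcal H^s$.*

*Proof.* See Section A.6. ∎

In (b), an atom $y$ has weight $(m(y)+o(1))/\nu_n$. More generally, the mass near a good point of dimension $s$ has exact order $n^{s-\sigma}$, so it reveals the local dimension.

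**Remark 4.3.** Part (b) applies to the analytic center itself if every element of $\mathcal L_n$ has a representing measure on $S$.

Under Assumption 3.2, it also applies to $\Lambda_n(\varphi)$, for smooth $\varphi$ with $S\cap\operatorname{supp}\varphi\subset G_s$, if $N(n)$ grows fast enough. Indeed, for fixed large $n$ the space $H$ is independent of $N$. As $N\to\infty$, the centers converge in degrees up to $2n$ to the center over measures, by Theorem 2.1 and uniqueness. We have no bound on the required $N(n)$.

### 4.3. Arriving at the limit

Section 5 proves two local statements. Polynomials of degree $n$ reproduce the plane waves with frequencies inside $n\Omega(y)$, with a bound that pseudo-moments respect. Near a homogeneous point they contain essentially no other frequencies. The first statement gives Theorem 4.2(a). The second shows that, in the top dimension, this lower bound uses up all the mass.

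*Proof of Theorem 4.1.* For large $n$, Lemma 3.3(c) shows that the common kernel of block $j$ consists of those $q$ for which $g_jq$ vanishes on $S$. For $N=\infty$ this is clear directly. So $\dim H_j$ is the Hilbert function, in degree $n-r_j$, of the Zariski closure of $\{x\in S:g_j(x)>0\}$. The $\sigma$-dimensional components of that closure are the $X_i$ on which $g_j\not\equiv0$. Hence $\nu_n\sim\Gamma n^\sigma/\sigma!$.

We claim that
$$\sum_i m_i\deg X_i\;\mu_i\ \le\ \sigma!\,m\rho\,\mathcal H^\sigma|_{S_\sigma}.\tag{4.1}$$
This is trivial for $\sigma=0$. Otherwise fix $X=X_i$ and $K=S\cap X$.

The ring $\bigoplus E_n$ is finite over the homogeneous coordinate ring of $X$ and has the same fraction field. So some polynomial $h_1$, nonzero on $X$, multiplies each $E_n$ into the restrictions of polynomials of degree $n+O(1)$. Let $h_2$ vanish on the other components of $Z$ but not on $X$, and put $h=h_1h_2$. If $\lambda_a$ are the Lagrange functions of Fekete points of $E_n$, then the $h\lambda_a$ are represented by polynomials of degree $n+O(1)$ that are uniformly bounded on $S$.

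Outside a proper subvariety of $X$, every $y\in K$ has the following properties: it lies in $G_\sigma$ and on no other component, $m(y)=m_i$, $h(y)\ne0$, and the resolution is an isomorphism near $y$. Apply Theorem 5.4 at such a point.

For large $n$, at most $(\rho(y)+2\eta)|U|n^\sigma$ Fekete points lie over $\kappa(U)$. Otherwise $W$ would contain some $q=\sum c_ah\lambda_a$ that involves only those points and has $\max|c_a|=1$. Then $\|q\|_S=O(n^\sigma)$ forces $\|q\|_{\kappa(U)}\to0$, although $|q|=|h|$ at one of the points.

Theorem 2.3 now bounds the upper density of $(\deg X/\sigma!)\,\mu_i$ at $y$ by $\rho(y)$. Since $\mu_i$ charges no proper subvariety, differentiation of measures gives (4.1).

By Lemma 3.3 and Theorem 2.1, every subsequence of $(L_n)$ has a further subsequence that converges on polynomials to a probability measure $\mu$ on $S$. By Lemma 3.3(b) and dominated convergence, $\Lambda_n(\chi^2)\to\int\chi^2d\mu$ along it. Theorem 4.2(a) and (4.1) give
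$$\mu\ \ge\ \Gamma^{-1}\sum_i m_i\deg X_i\;\mu_i .$$
Both sides have mass one, so they are equal. ∎

## 5. New results on polynomials near a regular point

For $y\in S_s$, let $\pi:\mathbb R^d\to\mathbb R^s$ give orthonormal coordinates of the projection onto the tangent plane at $y$, with $\pi(y)=0$. Let $\kappa$ be the local inverse of $\pi|_S$. It extends holomorphically near $0$. We regard $\Omega(y)$ as a subset of $\mathbb R^s$, with support function $h_y$.

### 5.1. Standard estimates

**Lemma 5.1.** *If the flow of a polynomial field $v$ preserves $S$, then $\|vq\|_S\le C_vD\|q\|_S$ for $q\in\mathbb C[x]_D$. The sets $\Omega(y)$ are convex, symmetric and locally uniformly bounded, and they contain the ball of radius $1/4$.*

*Proof.* See Section A.3. ∎

A *symbol* is a family of smooth functions $a$, depending on $n$, with $|\partial^\beta a|\le C_\beta n^{2|\beta|/3}$ on $[-1,1]^d$. Its Chebyshev coefficients are $O((n^{2/3}/|\alpha|)^k)$ for every $k$. So its truncation $\tilde a$ to degree $n^{3/4}$ satisfies $\tilde a=a+O(n^{-\infty})$ on that cube.

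Lemma 3.3(b) gives $|\Lambda_n(\varphi)|\le Cn^d\|\varphi\|_{[-1,1]^d}$. Therefore, for a fixed polynomial $p$,
$$\Lambda_n(p|a|^2)=L_n(p|\tilde a|^2)+O(n^{-\infty}),\qquad \Lambda_n(|a|^2)\ge-O(n^{-\infty}).\tag{5.1}$$

### 5.2. Plane waves

Tile $\mathbb R^s$ by open cubes $R$ of side $\ell=n^{-2/3}$, with centers $t_R$. Let $B$ be a ball centered at $y$. Take $w\in C_c^\infty((-\frac12,\frac12)^s)$ and $\zeta\in C_c^\infty(B)$, both with values in $[0,1]$. Call $R$ *admissible* if $\zeta\circ\kappa=1$ on $R$, and put
$$w_R(x)=w\big((\pi(x)-t_R)/\ell\big)\,\zeta(x).$$
These functions are symbols with disjoint supports. For $s=0$ there is one cube and one frequency, and $w_R=\zeta$.

**Theorem 5.2 (Plane waves).** *The function $\rho$ is lower semicontinuous on $S_s$. Let $y\in S_s$, let $\Omega'$ be a compact subset of the interior of $\Omega(y)$, and let $\eta>0$. If $B$ is small and $n$ is large, then for every admissible $R$ and every $\omega\in n\Omega'$ there is a complex polynomial $q$ of degree at most $n-\max_jr_j$ such that*
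$$q=w_R\,e^{i\omega\cdot\pi}+O(n^{-\infty})\quad\text{on }S,\tag{5.2}$$
$$L_n(g_j|q|^2)\le(g_j(y)+\eta)\,\Lambda_n(w_R^2)+O(n^{-\infty})\quad\text{for all }j.\tag{5.3}$$
*The errors are uniform in $R$, $\omega$ and $N$.*

*Proof.* See Section A.4. ∎

### 5.3. Growth and local rank

**Theorem 5.3 (Growth).** *Let $y$ be homogeneous and $\eta>0$. For all sufficiently small $t,b\in\mathbb R^s$,*
$$V_S(\kappa(t+ib))\le h_y(b)+\eta|b|.$$
*Moreover, $h_y(b)=\lim_{\tau\downarrow0}V_S(\kappa(i\tau b))/\tau$.*

**Theorem 5.4 (Local rank).** *Let $y\in S_s$ be homogeneous and $\eta>0$. Let $U$ be a sufficiently small open cube centered at $0$. For large $n$ there is a subspace $W\subset\mathbb C[x]_n$ of codimension at most $(\rho(y)+\eta)|U|n^s$ such that*
$$\|q\|_{\kappa(U)}\le O(n^{-\infty})\,\|q\|_S\qquad(q\in W).$$

*Proof of both theorems.* See Section A.5. ∎

## 6. Illustrations

**An interval and an atom.** After scaling, the first test problem of [14] has a constant objective and the constraints
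$$g_1=1-x^2,\qquad g_2=(x-\alpha)(\gamma-x),\qquad g_3=(x-\beta)(x-\gamma),$$
where we take $-1<\alpha<\beta<\gamma<1$. Then $S=[\alpha,\beta]\cup\{\gamma\}$.

By [19], a polynomial nonnegative on $S$ is a sum of squares times products of $x-\alpha$, $\gamma-x$ and $g_3$, with no term exceeding its degree. We also have
$$(\gamma-\alpha)(x-\alpha)=(x-\alpha)^2+g_2,\qquad(\gamma-\alpha)(\gamma-x)=(\gamma-x)^2+g_2,$$
$$(\beta-\alpha)g_2g_3=(\gamma-\alpha)(x-\beta)^2g_2+(\gamma-\beta)(x-\alpha)^2g_3.$$
So $\mathcal Q_n$ contains every polynomial of degree at most $2n$ that is nonnegative on $S$, and Remark 4.3 applies.

Here $\nu_n=4n+1$ and $m(\gamma)=2$. The analytic center gives the atom weight $(1+o(1))/(2n)$, and it converges to the arcsine law of $[\alpha,\beta]$. In particular, the centers are not the truncations of one fixed measure with an atom.

**A circle and a chord.** Minimize $x_2^2(1-|x|^2)$ over the unit disc. The minimizers form the unit circle and the horizontal diameter. The circle has degree $2$ and $m_i=1$, while the line has degree $1$ and $m_i=2$. The analytic centers converge to half the uniform law on the circle plus half the arcsine law on the diameter.

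**A circle beside a solid.** Up to scaling, let $S\subset\mathbb R^3$ be the union of the cylinder $\{x_1^2+x_2^2\le1,\ |x_3|\le1\}$ and the coaxial circle of radius $\varepsilon<1$ at height $\cosh c$, where $c>0$. Define $v_*>0$ by $\varepsilon\sinh v_*=\sinh c$. We claim that D-optimal designs give the circle mass asymptotic to
$$12\,\frac{c}{v_*}\,n^{-2}.$$

Let $v$ be the imaginary part of the angle on the complexified circle. By Lundin's formula and the product formula [18], the extremal function of the cylinder equals $\max(F(v),c)$ there, where $F(v)=\operatorname{arsinh}(\varepsilon|\sinh v|)$ is convex. On the complexified circle, $V_S$ is a convex function of $v$ that vanishes at $0$. So its slope at $0^+$ is at most $c/v_*$.

Conversely, put $\theta=F'(v_*)$, and let $\mathrm{rot}_{iv}$ be rotation through the angle $iv$. By Kiselman's minimum principle [17], the function
$$\psi(z)=\inf_v\,[V_{\rm disc}(\mathrm{rot}_{iv}z)-\theta v]\le V_{\rm disc}(z)$$
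is plurisubharmonic on $\mathbb C^2$. With $\lambda=c/(\theta v_*)\le1$, the function $\lambda\psi(z_1,z_2)+(1-\lambda)V_{[-1,1]}(z_3)$ has logarithmic growth and is nonpositive on $S$. By the Siciak–Zaharjuta theorem [18] it is at most $V_S$. On the complexified circle it equals $cv/v_*$.

Rotation makes the circle homogeneous, so Theorem 5.3 gives $\Omega=[-c/v_*,c/v_*]$ in the angular coordinate. Since $\nu_n\sim n^3/6$, Theorem 4.2(b) proves the claim. By part (c), the circle holds only the fraction $c/v_*<1$ of the $2n+1$ Fekete points it would hold alone. Thus the law on a lower-dimensional part depends on the rest of $S$.

**Assumption 3.2 is needed.** In variables $(x,y,t,z)$, let $f$ be the sum of the squares of the six products of one of $t,z$ with one of $x,y,z-\frac12$. Take the ball constraint and
$$g_2=x,\qquad g_3=y-x^2,\qquad g_4=-xy-y^3.$$
Then $S$ consists of the origin and a segment of the line $\{x=y=0,\ z=\frac12\}$.

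This line and the plane $\{t=z=0\}$ have disjoint projective closures, and the six products generate the homogeneous ideal of their union. As in Lemma 3.3(c), optimal functionals vanish on that ideal. For large $n$ they therefore split into independent feasible functionals on the line and on the plane. By homogeneity of the determinant, the analytic center divides its mass in proportion to the two ranks. The line has rank $2n+1$.

On the plane there is no nontrivial identity $\sum g_j\tau_j=0$ with sums of squares $\tau_j$. Indeed, in a graded monomial order the lowest terms of the summands are positive multiples of squares of monomials times $1,1,x,y,-xy$, and these cannot cancel. By separation, the planar relaxation is strictly feasible, so its rank is at least $\binom{n+2}2$.

Hence $L_n\to\delta_0$, although $S$ contains a segment. The inequality in Theorem 4.2(a) is strict at this atom.

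## 7. Conclusion

For exact hierarchies satisfying the kernel hypothesis, the analytic centers converge to a measure determined by the top-dimensional part of the set of minimizers and by the number of constraints that do not vanish on each component. The other parts keep at least a polynomially small mass, governed by the frequency body.

Three questions remain open here. We do not know in general when equality holds in Theorem 4.2(a) for the analytic center on lower-dimensional parts. We have not proved (b) and (c) on strata without homogeneous points. We also give no rates of convergence.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.3

The assertions about $L$ are clear for $N=\infty$, so let $N$ be finite.

(a) Let $x\in S$ and $\deg q\le N-N_0$. The functional $L(q^2\,\cdot)+\delta_x$ has positive mass and is nonnegative on $\mathcal Q_{N_0}$. Exactness gives $L((f-f^*)q^2)\ge0$.

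This semidefinite form vanishes at $q=1$. Suppose it vanishes on $\mathbb R[x]_i$, where $i+2\le N-N_0$. By Cauchy–Schwarz, $L$ annihilates $(f-f^*)\mathbb R[x]_{2i+2}$, so the form vanishes on $\mathbb R[x]_{i+1}$. By induction, $L$ annihilates $(f-f^*)\mathbb R[x]_{2(N-N_0-1)}$, and (a) follows.

(b) We have $1-x_i^2\in\mathcal Q_1$, and $1-T_k(x_i)^2$ is $1-x_i^2$ times a square. Hence multiplying $q$ by $T_k(x_i)$ does not increase $L(q^2)$, as long as the degree stays at most $N$. Thus $L(T_\alpha)^2\le L(T_\alpha^2)\le1$.

(c) If $\mathcal M$ contains all $g_ig_j$, it is a preordering. For $h\in I(S)$, the real Nullstellensatz [7] gives $-h^{2k}\in\mathcal M$, and we may take $k$ to be a power of two. For large $N$, part (a) gives $L(h^{2k})=0$. Repeated use of Cauchy–Schwarz gives $L(h^2)=0$.

Now let Assumption 3.2 hold. By the proof of (b), $L(h^2)=0$ implies $L((x^\alpha h)^2)=0$ whenever $\deg x^\alpha h\le N$. For large $N$, this shows first that $L(h^2)=0$ for all $h$ in a Gröbner basis of $I(S)$ for a graded order. The products $x^\alpha h$ of degree at most $2N$ span $I(S)\cap\mathbb R[x]_{2N}$. Each splits into two factors of degree at most $N$, one of them a multiple of $h$. Cauchy–Schwarz finishes the proof. ∎

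### A.2. Proof of Proposition 3.6

Let $s=\dim X$. Outside a subset of smaller dimension, a point $y$ of the stratum lies only on carriers that contain $X$, and it is nonsingular on each of them. We may also assume $g_j(y)>0$ whenever $g_j\not\equiv0$ on $X$.

Choose real polynomials $u_1,\dots,u_d$, with independent differentials at $y$, such that each carrier through $y$ is locally cut out by an initial segment of them. In particular $y$ is regular.

Multiply the rational fields $\partial/\partial u_i$, $i>d-s$, by a polynomial that clears denominators. Multiply them also by one that vanishes on all other carriers. Both factors can be taken nonzero at $y$. The resulting fields span $T_yS$. They are tangent to every carrier, by irreducibility, and hence to every stratum.

Their flows preserve each stratum, by induction on dimension. A trajectory could leave a stratum only through its frontier, which is already invariant in both time directions. ∎

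### A.3. Proof of Lemma 5.1

Each irreducible component of $Z$ meets $S$ in a Zariski dense semialgebraic set. That set contains a totally real analytic manifold of full dimension, so it is non-pluripolar. By Theorem 2.2, $|q|\le C^D\|q\|_S$ on any fixed compact subset of $Z$.

Let $\gamma$ map the unit disc holomorphically into this compact set, with $\gamma((-1,1))\subset S$. The two-constants theorem gives $|q(\gamma(z))|\le e^{C'D|\operatorname{Im}z|}\|q\|_S$ for $|z|\le\frac12$. Cauchy's estimate on the circle of radius $1/(2D)$ then gives
$$|(q\circ\gamma)'(0)|\le C''D\|q\|_S.$$
Apply this to trajectories of $v$ and to lines in the chart $\kappa$. Their complexifications lie in $Z$ by analytic continuation. This proves the inequality and the local boundedness.

Products of powers give convexity, and complex conjugation gives symmetry. Finally, for a unit vector $e$, the quadratic $1+\frac i2e\cdot(x-y)-\frac14|x-y|^2$ has modulus at most $1$ for $|x-y|\le2$. Its frequency at $y$ is $e/4$. ∎

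### A.4. Proof of Theorem 5.2

The main step is to certify, in bounded degree, that the relevant polynomials have modulus at most one.

**Lemma A.1.** *Let $y\in S_s$ and $\xi\in\Omega(y)$. There are $D$ and polynomials $p_z\in\mathbb C[x]_D$, depending continuously on $z\in S$ near $y$, such that*
$$p_z(z)=1,\qquad\nabla|p_z|(z)=0,\qquad 1-|p_z|^2\in\mathcal M,$$
*with representations of bounded degree. The frequency $D^{-1}\mathrm d(\arg p_y)_y|_{T_yS}$ can be taken arbitrarily close to $\xi$.*

*Proof.* Choose a polynomial as in the definition of $\Omega(y)$, with frequency close to $\xi$. Multiply a high power of it by $1-|x-y|^2/8$. The result $q$ has almost the same frequency, and $|q|\le1-|x-y|^2/8$ on $S$.

The differential of $\log|q|$ at $y$ annihilates $T_yS$. So it equals that of a linear combination $u$ of the local equations $u_i$. Put
$$p=q^k\Big(1-ku-k^2\sum u_i^2\Big).$$
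On a fixed neighborhood of $y$ in $S$ we have $p=q^k$. On the rest of $S$ we have $|p|\le Ck^2e^{-ck}$. So $|p|<1$ on $S\setminus\{y\}$ for large $k$.

In $\mathbb R^d$, the function $\log|p|$ has zero gradient at $y$, and its Hessian there is
$$k\operatorname{Hess}(\log|q|-u)-k^2\Big(\mathrm du^2+2\sum\mathrm du_i^2\Big).$$
The first term is negative definite on $T_yS$, so the whole form is negative definite for large $k$. The extra factor in $p$ has bounded degree, so the frequency tends to that of $q$. Fix a large $k$ and put
$$p_z(x)=\frac{p(x)}{p(z)}\big(1-\nabla\log|p|(z)\cdot(x-z)\big).$$

Taylor's formula gives $1-|p_z|^2=(x-z)^TA_z(x)(x-z)$, where $A_z$ is a symmetric matrix polynomial that depends continuously on $z$. The matrix $A_y(x)$ is positive definite near $x=y$. Elsewhere on $S$ it is positive on the vector $x-y$.

Add $C\big(|x-z|^2I-(x-z)(x-z)^T\big)$ to $A_z$. This term is semidefinite and leaves the identity unchanged. For large $C$ it makes $A_y$ positive definite on all of $S$, by compactness. Theorem 2.1 then represents $A_y-\epsilon I$ for some $\epsilon>0$.

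For $z$ near $y$, the remainder $\epsilon I+A_z-A_y$ has a representation of bounded degree too. Indeed, $1\pm x^\alpha\in\mathcal M$, so diagonalizing a constant symmetric matrix $A$ gives a representation of $\|A\|I+x^\alpha A$. Apply this to the small coefficients of $A_z-A_y$. ∎

Since $|p_z|\le1$ on $S$, the frequency of $p_z$ at $z$ lies in $\Omega(z)$, and it is continuous in $z$. With convexity, this proves that $\rho$ is lower semicontinuous.

Choose $\delta>0$ and finitely many families $p_{i,z}$, with degree bounds $D_i$ and frequencies $\xi_i(z)$ in the chart $\kappa$, such that
$$\Omega'\subset(1-\delta)\operatorname{conv}\{\xi_i(z)\}\qquad\text{for all }z\in S\text{ near }y.$$
Given $R$ and $\omega$, let $z=\kappa(t_R)$. Rounding a convex combination gives integers $k_i\ge0$ with
$$\sum k_iD_i\le(1-\delta)n,\qquad \sum k_iD_i\xi_i(z)=\omega+O(1).$$
Put
$$P=\prod_i p_{i,z}^{k_i},\qquad E(t)=e^{i\omega\cdot t}/P(\kappa(t)).$$
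For $s=0$ take $P=E=1$.

At $t_R$ we have $|E|=1$ and $\nabla\log E=O(1)$. The higher derivatives of $\log E$ are $O(n)$ on $R$. Since $n\ell^2\to0$, we get $|E|=1+o(1)$ on $R$, and $a=w_R\cdot E\circ\pi$ is a symbol, uniformly in $R$ and $\omega$.

Let $q=P\tilde a$. Its degree is at most $(1-\delta/2)n$ for large $n$. Since $|P|\le1$ on $S$, (5.2) holds.

For (5.3), choose $C$ so that the sum of squares $G=g_j(y)+\eta/3+C|x-y|^2$ exceeds $g_j$ on $S$. Then $G-g_j\in\mathcal M$. Apply Lemma 3.3(a) once to this polynomial, and then once for each factor of $P$. Together with (5.1), this gives
$$L_n(g_j|q|^2)\le L_n(G|P|^2|\tilde a|^2)\le L_n(G|\tilde a|^2)=\Lambda_n(G|a|^2)+O(n^{-\infty}).$$

Take $B$ so small that $C|x-y|^2\le\eta/3$ on it. For large $n$, the function $g_j(y)+\eta-G\,|E\circ\pi|^2$ is at least $\eta/4$ on the support of $w_R$. Its square root times $w_R$ is therefore a symbol, and (5.1) gives (5.3). ∎

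### A.5. Proofs of Theorems 5.3 and 5.4

For $s=0$, Theorem 5.3 is trivial and Theorem 5.4 holds with $W=\{q:q(y)=0\}$. Let $s\ge1$.

Choose fields $v_1,\dots,v_s$ whose flows preserve $S$ and whose values at $y$ are the coordinate vectors. Write $v_b=\sum b_iv_i$.

**Lemma A.2.** *For $\delta>0$ there are $b_0,c,C>0$ with the following property. If $b\in\mathbb C^s$, $|b|\le b_0$ and $q\in\mathbb C[x]_D$, then $q\circ\exp(v_b)$ is within $Ce^{-cD}\|q\|_S$ of a polynomial of degree at most $(1+\delta)D$. This holds on $S$, together with all derivatives of order at most two along the $v_i$.*

*Proof.* Let $e\ge1$ bound the degrees of the fields. Truncate the Lie series $\sum_j v_b^jq/j!$ at $j\le\delta D/e$. For larger $j$, Lemma 5.1 bounds the $j$th term on $S$ by
$$\frac{(C|b|(D+ej))^j}{j!}\|q\|_S\le(C_\delta|b|)^j\|q\|_S\le4^{-j}\|q\|_S,$$
provided $b_0$ is small. Two further derivatives cost a factor $O(j^2)$. ∎

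*Proof of Theorem 5.3.* Fix $\delta\in(0,1)$. Choose $r>0$ so that the $v_i$ form a frame on $S\cap B(y,2r)$. Require also that each $x\in S\cap B(y,r)$ equals $\Psi(y)$ for a real flow $\Psi=\exp(v_{b'})$ with $|b'|\le b_0$, and that $\mathrm d\Psi^{-1}v_b(x)$ is within $\delta|b|$ of $v_b(y)$ for all real $b$.

Let $C_0$ be a common constant in Lemma 5.1 for the fields $v_b$ with $|b|=1$. Let $a$ be a power of $1-|x-y|^2/8$ that is at most $\delta/C_0$ on $S\setminus B(y,r)$. The flows of the $av_i$ preserve $S$, so Lemma A.2 also applies to them, with their own constants.

Fix a real unit vector $b$, and $q\in\mathbb C[x]_D$ with $\|q\|_S=1$. For small $\tau$, in a range independent of $q$, $D$ and $b$, put
$$M(\tau)=\max_{x\in S}|q(\exp(i\tau av_b)x)|.$$
The real flow preserves $S$, so $\log M$ is convex by the three-lines theorem.

Suppose $\tau>0$ and $M(\tau)>1$. Let $F=q\circ\exp(i\tau av_b)$, and let $x$ maximize $|F|$ on $S$. The function $\tau'\mapsto\log|q(\exp(i\tau'av_b)x)|$ touches $\log M$ from below at $\tau$. Convexity gives
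$$\log M(\tau)\le\tau\,a(x)\,\big|\operatorname{Im}(v_bF/F)(x)\big|.\tag{A.1}$$
Apply Lemma A.2 to $q^k$. As $k\to\infty$, it approximates $(F/F(x))^k$, with two derivatives and with exponentially small error, by polynomials of degree at most $(1+\delta)kD$. We distinguish two cases.

*Case $x\notin B(y,r)$.* Apply Lemma 5.1 to these polynomials, divide by $k$, and let $k\to\infty$. This gives $|v_bF/F|(x)\le2C_0D$. So the right side of (A.1) is at most $2\delta\tau D$.

*Case $x\in B(y,r)$.* Write $x=\Psi(y)$ and put $G=F\circ\Psi/F(x)$. Then $G(y)=\|G\|_S=1$. A second use of Lemma A.2 gives polynomials $q_k$ of degree at most $(1+\delta)^2kD$ with $q_k-G^k\to0$, uniformly on $S$ and in $C^2$ near $y$ in $S$.

Add an affine function tending to zero, so that the value and the tangential derivatives of $q_k$ and $G^k$ agree at $y$. Then $|q_k-G^k|\le o(1)|\cdot-y|^2$ on $S$. Hence $q_k\cdot(1-|\cdot-y|^2/8)$ attains its maximum modulus on $S$ at $y$ for large $k$. It follows that
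$$\mathrm d(\arg G)_y\in(1+\delta)^2D\,\Omega(y).$$
So the right side of (A.1) is at most $\tau D(h_y(b)+O(\delta))$.

Together, the two cases give
$$V_S(\exp(iav_b)x)\le h_y(b)+O(\delta)|b|$$
for all $x\in S$ and all small real $b$. Polynomials vanishing on $S$ do not affect this bound, because the flow stays in $Z$.

The map $(t,b)\mapsto\pi(\exp(iav_b)\kappa(t))$ sends $(t,0)$ to $t$, and its differential at the origin is $(t,b)\mapsto t+ib$. It therefore parametrizes a neighborhood of $0$ in $\mathbb C^s$, with imaginary part $b+o(1)|b|$. This proves the inequality.

Conversely, a polynomial as in the definition of $\Omega(y)$, with frequency $\xi$, satisfies $D^{-1}\log|q(\kappa(i\tau b))|=-\tau\,\xi\cdot b+O(\tau^2)$. Since $\Omega(y)$ is symmetric, the formula for $h_y$ follows. ∎

*Proof of Theorem 5.4.* Apply Theorem 5.3 with a small parameter $\eta'$. Let $U'$ be a slightly larger cube, concentric with $U$ and still in the region where that estimate holds. Take $\psi\in C_c^\infty(U')$ equal to $1$ on $U$.

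Let $q\in\mathbb C[x]_n$ with $\|q\|_S\le1$. Let $\omega$ have distance $\Delta\ge2\eta'n$ from $n\Omega(y)$. Choose a unit vector $b$ with $\omega\cdot b-nh_y(b)=\Delta$. For $t\in U'$ and $0\le\tau\le\tau_0$, with $\tau_0$ small and fixed, the function $F(z)=q(\kappa(z))e^{-i\omega\cdot z}$ satisfies $|F(t-i\tau b)|\le e^{-\tau\Delta/2}$. Put
$$I(\tau)=\int F(t-i\tau b)\sum_{j=0}^k\frac{(-i\tau)^j}{j!}\,\partial_b^j\psi(t)\,dt .$$
After integration by parts the sum in $I'$ telescopes, so $|I'(\tau)|\le C_k\tau^ke^{-\tau\Delta/2}$. Also $|I(\tau_0)|\le C_ke^{-\tau_0\Delta/2}$. Hence $|I(0)|\le C_k'\Delta^{-k}$.

Let $W$ consist of those $q$ for which the Fourier coefficients of $\psi\cdot q\circ\kappa$ on $U'$ vanish at all frequencies within $2\eta'n$ of $n\Omega(y)$. The remaining coefficients sum to $O(n^{-\infty})\|q\|_S$. The number of conditions is $(\rho(y)+O(\eta')+o(1))|U'|n^s$. This is within the stated bound if $\eta'$ is small and $U'$ is close to $U$. ∎

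### A.6. Proof of Theorem 4.2

Fix $y\in S_s$, a convex body $\Omega'$ inside the interior of $\Omega(y)$, and a small $\eta>0$. In Section 5.2, take $\int w\ge1-\eta$, and take $\zeta=1$ on a ball almost as large as $B$. Put
$$\Phi=n\Omega'\cap(2\pi/\ell)\mathbb Z^s,\qquad\text{so that}\quad|\Phi|\sim(n\ell/2\pi)^s\operatorname{vol}\Omega'.$$
For an admissible cube $R$, the functions $e_\omega=\ell^{-s/2}e^{i\omega\cdot t}$, $\omega\in\Phi$, are orthonormal in $L^2(R)$. Let $q_\omega$ be the polynomials of Theorem 5.2. We identify functions on $S$ with their pullbacks by $\kappa$.

**(a)** Let $j\in J$ with $g_j(y)>0$. Shrink $B$ so that $g_j\ge g_j(y)-\eta>0$ on it. Polynomials in the common kernel of block $j$ vanish on $S\cap B$, because every $\delta_x$ belongs to $\mathcal L_N$. Thus $q_\omega=\sum_ic_iP_{ji}$ on $S\cap B$, with $\sum_i|c_i|^2=L_n(g_j|q_\omega|^2)$. The inequalities of Bessel and Cauchy–Schwarz give
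$$\int_RK_j\,dt\ \ge\ \sum_{\omega\in\Phi}\sum_i|\langle P_{ji},e_\omega\rangle|^2\ \ge\ \sum_{\omega\in\Phi}\frac{|\langle q_\omega,e_\omega\rangle|^2}{L_n(g_j|q_\omega|^2)} .$$
By (5.2), each numerator is at least $(1-\eta)^2\ell^s-O(n^{-\infty})$. Bound the denominators by (5.3), and integrate (3.1) over $R$. This yields
$$\nu_n\Lambda_n(w_R^2)\ge(1-O_y(\eta))\,m(y)\,|\Phi|-O(n^{-\infty}).$$

Now sum over the admissible cubes, and put $b_B=\sum_Rw_R$. For any $\epsilon>0$, a suitable choice of $\Omega'$, $\eta$ and $\zeta$ gives the following. Every sufficiently small ball $B$ centered at $y$ supports a symbol $0\le b_B\le1$ with
$$\liminf_{n\to\infty}\frac{\nu_n}{n^s}\Lambda_n(b_B^2)\ge(1-\epsilon)\,m(y)\rho(y)\,\mathcal H^s(S\cap B).\tag{A.2}$$

Apply the Vitali covering theorem at the Lebesgue points of $m\rho$ in $S_s\cap\{\chi\ne0\}$. It gives finitely many disjoint such balls $B_k$, centered at points $y_k$, with $\chi^2\ge(1-\epsilon)\chi(y_k)^2$ on $B_k$. They can be chosen so that
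$$\sum_k\chi(y_k)^2m(y_k)\rho(y_k)\,\mathcal H^s(S\cap B_k)$$
exceeds any prescribed number smaller than $\int_{S_s}\chi^2m\rho\,d\mathcal H^s$.

The function
$$\chi\cdot\Big(1-(1-\epsilon)^2\sum_k\chi(y_k)^2\,b_{B_k}^2/\chi^2\Big)^{1/2},$$
understood as $\chi$ outside the balls, is a symbol, since the expression in parentheses is at least $\epsilon$. By (5.1),
$$\Lambda_n(\chi^2)\ge(1-\epsilon)^2\sum_k\chi(y_k)^2\Lambda_n(b_{B_k}^2)-O(n^{-\infty}).$$
Together with (A.2), this proves (a).

**(b)** Let $y\in G_s$, and take $U$ as in Theorem 5.4. Since (3.1) is an equality $L_n$-almost everywhere,
$$\nu_nL_n(\kappa(U))=\sum_{j\in J}\int_{\kappa(U)}g_jK_j\,dL_n .$$
For small $U$, only the $m(y)$ blocks with $g_j(y)>0$ contribute, and these $g_j$ are bounded below on $\kappa(U)$.

For such a block, take $W$ in degree $n+r_j$. Choose an orthonormal basis of $H_j\otimes\mathbb C$ that extends one of the subspace $\{P:g_jP\in W\}$. The function $K_j$ does not depend on the basis. Each basis element outside the subspace contributes at most $1$. Each element $P$ inside it has $\|g_jP\|_S\le C\sqrt{\nu_n}$ by (3.1), so it contributes $O(n^{-\infty})$. Hence
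$$\limsup_{n\to\infty}\nu_nn^{-s}L_n(\kappa(U))\le m(y)(\rho(y)+\eta)|U| .$$
The measures $\nu_nn^{-s}L_n$ are therefore locally bounded on $G_s$. By differentiation of measures, every vague limit is at most $m\rho\,\mathcal H^s$. Part (a) gives the reverse inequality.

**(c)** The Lagrange polynomials are bounded by $1$ on $S$, so
$$\|q\|_S\le Cn^d\|q\|_{\mathcal F_n}\qquad(q\in\mathbb C[x]_n).\tag{A.3}$$
If $\kappa(U)$ held more Fekete points than the codimension of $W$, a nonzero combination of their Lagrange polynomials would lie in $W$. For large $n$ this contradicts (A.3) and Theorem 5.4. So the normalized counting measures are locally bounded on $G_s$, and every vague limit is at most $\rho\,\mathcal H^s$.

For the lower bound, fix an admissible $R$. The compression of multiplication by $1-w_R^2$ to $\operatorname{span}\{e_\omega\}$ is semidefinite and has trace at most $2\eta|\Phi|$. Hence $\int_Rw_R^2|T|^2\ge\frac12\int_R|T|^2$ for all $T$ in a subspace of dimension at least $(1-4\eta)|\Phi|$.

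Suppose that $\kappa(R)$ holds fewer Fekete points than this. Then some unit vector $T=\sum c_\omega e_\omega$ in the subspace vanishes at all of them. By (5.2), the polynomial $q=\sum c_\omega q_\omega$ is $O(n^{-\infty})$ on all of $\mathcal F_n$, while $\|q\|_S\ge\frac12$. This contradicts (A.3) for large $n$.

So each admissible cube holds at least $(1-4\eta)|\Phi|$ Fekete points. Sum over the cubes, shrink $B$, and then let $\eta\to0$ and $\Omega'\to\Omega(y)$. Every vague limit has lower density at least $\rho(y)$ at each $y\in G_s$, which proves (c). ∎
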